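# Which Noise Can Matrix Completion Remove? An Exact Error Formula and the Optimality of Bounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the completion of a bounded $n\times n$ matrix of rank $r$ from $N$ entries, when each entry has its own noise law drawn from an arbitrary known family and the sampling probabilities are arbitrary and unknown. Let $V$ be the largest variance of a random signal whose conditional mean, given one observation from the family, is constant. For every family, a polynomial-time gradient method on a bounded entrywise loss reaches mean squared error $V+\varepsilon$ from $O(nr)$ entries. Conversely, if an arbitrarily small entrywise misspecification is allowed, no estimator of degree $n^{1/30}$ reaches $V-\varepsilon$ from $o(nr^2)$ entries, for large $r\le n^{1/30}$. Without computational limits, the optimal error is given by the same formula with independence in place of constant conditional mean. For outliers of bounded density we evaluate $V$ in closed form and obtain a sharp computational breakdown point. For skewed unimodal noise we show that $V=0$ and that the correntropy loss attains it.

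**Keywords:** robust matrix completion; correntropy; nonconvex loss; outliers; low-degree estimators; statistical–computational gap

## 1. Introduction

Ratings, images and videos are often modelled as low rank matrices of which only some entries are seen, many of them corrupted. Given observations $B_e$ at positions $e\in\Omega$, a common remedy is to choose a loss $\rho$ and apply a gradient method to

$$\min_X\ \sum_{e\in\Omega}\rho(X_e,B_e)\quad\text{s.t.}\quad \operatorname{rank}(X)\le r, \tag{1}$$

or to a relaxation of the rank constraint.

Yang, Feng and Suykens [1] proposed the correntropy loss $\rho_\sigma(x-y)=\sigma^2(1-e^{-(x-y)^2/\sigma^2})$, which is bounded and nonconvex. In their experiments it withstands a majority of one-sided outliers, where the absolute deviation loss fails. Their recovery theorem does not explain this. It requires a restricted isometry that entry sampling violates, and its error bound grows with the size of the outliers. They close by asking about recovery with other redescending losses.

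Behind this is a more basic question. For which kinds of noise does *some* loss make a gradient method work, and can a different efficient method succeed when no loss does?

The answer is determined by a scalar problem. Let $Z$ be a random value of one entry, and let $Y$ be an observation of it that the noise model allows. Maximizing over all such pairs, put

$$V=\max\{\operatorname{Var}Z:\ \mathbb E[Z\mid Y]=\mathbb EZ\},\qquad U=\max\{\operatorname{Var}Z:\ Z\text{ is independent of }Y\}. \tag{2}$$

Our results are the following.

- For every noise model, a gradient method on a bounded loss attains error $V$ once $N\gg nr$. Low-degree estimators, the standard proxy for efficient algorithms, cannot improve on $V$ while $N\ll nr^2$ (Theorem 1).
- With unlimited computation the optimal error is $U$, and it is attained once $N\gg nr\log r$ (Theorem 2). So between these sample sizes there is a low-degree gap exactly when $U<V$.
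- Suppose that an entry is clean with probability $\alpha$ and otherwise has any density bounded by $L$. Then $U=0$ always, whereas $V=0$ exactly when $\alpha>1/2$ or $\alpha\ge L/(1+L)$ (Corollary 1). For unimodal noise, correntropy itself attains $V=0$ (Corollary 2).

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 contains the algorithm and the main theorems. Section 5 treats the two examples, and Section 6 concludes.

## 2. Related Work and Discussions

### Existing Guarantees for Robust Matrix Completion

Most guarantees concern one loss under one noise assumption. The absolute deviation loss corrects sparse errors [2], and dense errors when their signs are random [3,4]. Huber-type losses handle symmetric noise [5], symmetric noise with few inliers [6], and centred heavy-tailed noise [7]. These results give sharper rates than ours in their own settings, but they do not cover a majority of one-sided outliers or say which noise can be handled at all. The link between correntropy and the conditional mode is developed in [8].

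### Earlier Ideas Used Here

The quantity $U$ is a form of Huber's minimax bias [9]. The constraint defining $V$ resembles the generative exponent of Damian, Pillaud-Vivien, Lee and Bruna [10], which concerns Gaussian single-index models with a single channel. Here the matrix, the sampling and the noise law of each entry are all worst-case, and we determine the value of the optimal error.

The algorithm uses online matrix prediction [11] with Christiano's log-determinant regularizer [12]. Its regret bound is essentially known and is reproved in Appendix A. Choosing an update direction by a minimax argument goes back to Blackwell [13], and related game arguments are used for Massart noise in [14].

The low-degree framework for estimation is due to Schramm and Wein [15]. We use coordinate degree, as in [16], so that arbitrary entrywise transformations are allowed. Our hard instance borrows the vanishing Fourier coefficients of planted constraint satisfaction problems [17]. It is a block model below the Kesten–Stigum threshold. Low-degree bounds for block models were proved by Sohn and Wein [18] and, for many symmetric communities, by Chin, Mossel, Sohn and Wein [19]. We need arbitrary edge labels and exponentially many types in $r$, so we give a direct proof following the dual-certificate strategy of [18].

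To our knowledge, neither the formula for $V$ nor an optimality theorem covering all noise models was previously known.

## 3. The Proposed Approach

### 3.1. Noise Models and Risk

Observations lie in the compact space $\mathcal Y=[-\infty,\infty]$. Probability measures carry the weak topology, and $P\varphi=\int\varphi\,dP$.

**Definition 1.** A *noise model* is a nonempty closed set $\mathcal N$ of pairs $(t,P)$, where $t\in[-1,1]$ and $P$ is a probability measure on $\mathcal Y$. A random pair $(Z,Y)$ is *admissible* if it arises by drawing $(Z,P)$ from a probability measure $\pi$ on $\mathcal N$ and then drawing $Y\sim P$.

Thus $(t,P)\in\mathcal N$ means that an entry of value $t$ may be observed with law $P$. No additivity, symmetry or moment condition is imposed.

**Definition 2.** An *$\eta$-instance* consists of

- a matrix $M\in[-1,1]^{n\times n}$ of rank at most $r$;
- sampling probabilities $p_e\in[0,1]$ for $e\in[n]^2$;
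- for each $e$ with $p_e>0$, a pair $(t_e,P_e)\in\mathcal N$ with $|t_e-M_e|\le\eta$.

The instance may be random. Given the instance, $e\in\Omega$ with probability $p_e$ and $B_e\sim P_e$, all independently. The datum at $e$ is $B_e$ if $e\in\Omega$, and a blank symbol $*$ otherwise.

With $N=\mathbb E|\Omega|>0$, the risk of an estimator is

$$\mathcal R(\hat X)=\frac1N\,\mathbb E\sum_e p_e(\hat X_e-M_e)^2 .$$

Under uniform sampling this is $n^{-2}\mathbb E\|\hat X-M\|_F^2$. Rectangular matrices are covered by padding with unsampled zeros.

An estimator has *degree at most $D$* if each $\hat X_e$ is a finite sum of square-integrable functions, each depending on the data at no more than $D$ positions. These functions may be tailored to the law of the instance.

### 3.2. Scores and Losses

Let $\Phi(t)=(t,t^2,\dots,t^k)$, and define

$$V_k=\max\{\operatorname{Var}Z:\ (Z,Y)\text{ admissible},\ \mathbb E[\Phi(Z)\mid Y]=\mathbb E\Phi(Z)\}.$$

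The constraint says that $\mathbb E[Z^j\varphi(Y)]=\mathbb EZ^j\,\mathbb E\varphi(Y)$ for all $j\le k$ and all continuous $\varphi$. It defines a compact set of measures $\pi$ containing the point masses, so the maximum exists. As $k$ grows, these sets decrease to the set on which $Z$ and $Y$ are independent. By compactness,

$$V=V_1\ge V_2\ge\cdots,\qquad \lim_{k\to\infty}V_k=U. \tag{3}$$

A *score of order $k$* is a bounded measurable map $\psi:[-1,1]^k\times\mathcal Y\to\mathbb R^k$. It has *defect $d$* at $(t,P)$ if

$$\langle\Phi(t)-m,\ P\psi(m,\cdot)\rangle\ \ge\ (t-m_1)^2-d\qquad\text{for all }m\in[-1,1]^k. \tag{4}$$

For $k=1$, a continuous score is the negative derivative of the bounded loss $\rho(x,y)=-\int_0^x\psi(s,y)\,ds$. Condition (4) then says that the expected descent direction points towards $t$, except within distance $\sqrt d$ of $t$. The loss need not be convex.

If (4) holds throughout $\mathcal N$, then $V_k\le d$. To see this, average (4) over a pair attaining $V_k$, with $m=\mathbb E\Phi(Z)$. Lemma 1 below gives the converse.

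## 4. Algorithms and Analysis

Like the methods of [1], our algorithm alternates a gradient step with a step that controls the complexity of the matrix. For a symmetric $2n\times2n$ matrix $S$, let $X(S)$ be $r^{k/2}$ times its upper right $n\times n$ block. Put

$$\mathcal C=\{S\succeq0:\ S_{aa}\le1\text{ for all }a,\ |X(S)_e|\le1\text{ for all }e\},$$

$$\mathcal T(G)=X\Big(\arg\max_{S\in\mathcal C}\ \gamma\langle G,X(S)\rangle+r^k\log\det(I+S)\Big). \tag{5}$$

> **Algorithm 1.** One-pass gradient method of order $k$.
>
> **Input:** the data, a rank bound $r$, a score $\psi$, a step size $\gamma>0$.
>
> Set $G^1=\dots=G^k=0$. For each $e\in[n]^2$ in lexicographic order:
>
> 1. Compute $m_e=(\mathcal T(G^1)_e,\dots,\mathcal T(G^k)_e)$ and set $\hat X_e=m_{e,1}$.
> 2. If $e\in\Omega$, set $(G^1_e,\dots,G^k_e)=\psi(m_e,B_e)$.
>
> **Output:** $\hat X$.

For $k=1$ this is lazy mirror descent on the objective in (1). The program (5) is concave, so for fixed $k$ it can be solved to any prescribed accuracy in polynomial time. An error $\delta$ in each coordinate of $m_e$ adds only $O(\delta)$ to the bound (6) below. We therefore analyse exact solutions.

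### 4.1. Main Results

**Theorem 1.** *Let $\mathcal N$ be any noise model and let $\varepsilon>0$.*

1. *There are $\eta,\gamma,C>0$ and a smooth bounded loss, depending only on $\mathcal N$ and $\varepsilon$, such that Algorithm 1 with $k=1$ satisfies, on every $\eta$-instance,*
$$\mathcal R(\hat X)\le V+\varepsilon+C\,\frac{nr}{N}.$$

2. *For every $\eta>0$ there are $c,r_0>0$, depending only on $\mathcal N,\varepsilon,\eta$, with the following property. If $r_0\le r\le n^{1/30}$ and $0<N\le c\,nr^2$, then there is an $\eta$-instance with $\mathbb E|\Omega|=N$ and $p_e\le N/(cn^2)$ on which every estimator of degree at most $n^{1/30}$ satisfies*
$$\mathcal R(\hat X)\ge V-\varepsilon .$$

This is a dichotomy. If $V=0$, a gradient method reaches any fixed accuracy from $O(nr)$ entries. If $V>0$, low-degree estimators need $\Omega(nr^2)$ entries to reach any fixed error below $V$.

**Theorem 2.** *Let $\mathcal N$ be any noise model, $\varepsilon>0$ and $k\ge1$. There are $\eta,C>0$, depending only on these, such that the following hold.*

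1. *With a suitable score and step size, Algorithm 1 of order $k$ has risk at most $V_k+\varepsilon+Cnr^k/N$ on every $\eta$-instance.*
2. *An exponential-time estimator has risk at most $U+\varepsilon+Cnr\log(2r)/N$ on every $\eta$-instance.*
3. *For each $0<N\le n^2$ there is a $0$-instance of rank at most one on which every estimator has risk at least $U$.*

### 4.2. Recoverability

The upper bounds follow from two lemmas. The first constructs the loss.

**Lemma 1.** *For all $k\ge1$ and $\varepsilon>0$ there are $\eta>0$ and a score, polynomial in $m$ and $\arctan y$, that has defect $V_k+\varepsilon$ at $(z,P)$ whenever $(t,P)\in\mathcal N$, $z\in[-1,1]$ and $|z-t|\le\eta$.*

**Proof.** Fix $m$. For a probability measure $\pi$ on $\mathcal N$ and $\varphi\in C(\mathcal Y)^k$, let

$$F(\pi,\varphi)=\mathbb E\big[(Z-m_1)^2-\langle\Phi(Z)-m,\varphi(Y)\rangle\big].$$

This is affine and continuous in each argument, and $\pi$ ranges over a compact convex set. Sion's minimax theorem [20] gives $\inf_\varphi\max_\pi F=\max_\pi\inf_\varphi F$.

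The inner infimum on the right is $-\infty$ unless $\mathbb E[\Phi(Z)\mid Y]=m$. In that case it equals $\operatorname{Var}Z\le V_k$. Hence some $\varphi_m$ satisfies

$$(t-m_1)^2-\langle\Phi(t)-m,P\varphi_m\rangle<V_k+\varepsilon/2\qquad\text{for all }(t,P)\in\mathcal N .$$

Since $\mathcal N$ is compact, the same $\varphi_m$ works on a neighbourhood of $m$. Cover $[-1,1]^k$ by finitely many such neighbourhoods and combine the corresponding functions by a partition of unity. The inequality is affine in $\varphi$, so this gives a continuous score with defect $V_k+\varepsilon/2$ on $\mathcal N$.

By the Stone–Weierstrass theorem, we can replace the score by a polynomial with rational coefficients at a cost of $\varepsilon/4$. Both sides of (4) are Lipschitz in $t$, uniformly in $m$ and $P$. A sufficiently small $\eta$ therefore costs at most another $\varepsilon/4$. □

**Lemma 2.** *Suppose that whenever $p_e>0$, the score $\psi$ has defect $d$ at $(M_e,P_e)$ and $\sup_mP_e\|\psi(m,\cdot)\|^2\le A^2$. Let $m_e\in[-1,1]^k$ depend only on the data preceding $e$, and put $g_e=\psi(m_e,B_e)$ and $\hat X_e=m_{e,1}$. Then*

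$$\mathcal R(\hat X)\le d+\frac1N\,\mathbb E\sum_{e\in\Omega}\langle g_e,\Phi(M_e)-m_e\rangle. \tag{6}$$

*In particular, Algorithm 1 satisfies*

$$\mathcal R(\hat X)\le d+4\gamma A^2+\frac{2knr^k}{\gamma N}. \tag{7}$$

**Proof.** Condition on the instance and on the data preceding $e$. The conditional mean of $\mathbf 1_{e\in\Omega}\langle g_e,\Phi(M_e)-m_e\rangle$ is

$$p_e\langle P_e\psi(m_e,\cdot),\Phi(M_e)-m_e\rangle\ \ge\ p_e\big[(M_e-\hat X_e)^2-d\big].$$

Taking expectations and summing gives (6).

For $j\le k$, the entrywise $j$th power of $M$ has rank at most $r^k$ and entries in $[-1,1]$. Applying Proposition A1 to each power bounds the sum in (6) by $2knr^k/\gamma+4\gamma\sum_{e\in\Omega}\|g_e\|^2$. This gives (7). □

**Proof of Theorem 1(1) and Theorem 2.** Apply Lemma 1 with $\varepsilon/2$, let $A>0$ bound the norm of the score, and take $\gamma=\varepsilon/(8A^2)$ in (7). This proves Theorem 2(1), whose case $k=1$ is Theorem 1(1).

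For Theorem 2(2), use (3) and Lemma 1 to obtain a score of some order with defect $U+\varepsilon/2$. Choose $m_e$ by the rule of Proposition A2, with $\gamma$ and $\delta$ so small that the coefficient of $|\Omega|$ there is at most $\varepsilon/2$. Then (6) gives the claim.

For Theorem 2(3), let $(Z,P,Y)$ attain $U$. Set every entry of $M$ equal to $Z$ and every $p_e$ equal to $N/n^2$. Draw the $P_e$ independently from the law of $P$ given $Z$. The data are then independent of $Z$, so every estimator has risk at least $\operatorname{Var}Z=U$. □

### 4.3. The Matching Lower Bound

We now turn a scalar pair attaining $V$ into a hard matrix instance. Assume $V>\varepsilon$, since otherwise there is nothing to prove.

**Rounding the scalar pair.** Let $(Z,P,Y)$ attain $V$. Put $\delta=\min(\eta,\varepsilon)/4$ and $K=\lceil2/\delta\rceil$. Choose a rational $x$ with $|x-(1-\delta)\mathbb EZ|<\delta$, so that $|x|<1$.

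The variable $x+(1-\delta)(Z-\mathbb EZ)$ lies in $[-1,1]$. Using independent randomness, round it without bias to a neighbouring point of the grid $\{-1+2j/K:0\le j\le K\}$. The result $Z'$ satisfies

$$|Z'-Z|\le3\delta\le\eta,\qquad \mathbb E[Z'\mid Y]=x,\qquad \operatorname{Var}Z'\ge(1-\delta)^2V\ge V-\varepsilon/2. \tag{8}$$

**The matrix.** Let $q\le r/K$ be the largest integer for which $q(1+x)/2$ is an integer. For large $r_0$ we have $q-1\ge r/(2K)$. Give the rows and columns independent random types:

- A row type is $u=(u^1,\dots,u^K)$, where the $u^l$ are independent and uniform among vectors in $\{\pm1\}^q$ with average $x$.
- A column type $v=(v^1,\dots,v^K)$ is uniform in $[q]^K$.

Let $z_l(u,v)$ be coordinate $v^l$ of the vector $u^l$, and set

$$M_{ij}=\frac1K\sum_{l=1}^Kz_l(u_i,v_j).$$

Then $|M_{ij}|\le1$ and $\operatorname{rank}M\le Kq\le r$. Given either one of the two types, the $z_l$ are independent signs with mean $x$. Let $\beta$ be the law of their average, which gives positive mass to every grid point.

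**The sampling and the noise.** Put

$$\theta=\min_z\beta(z),\qquad s(z)=\frac{\theta\,\mathbb P(Z'=z)}{\beta(z)}\in[0,1],\qquad p=\frac N{\theta n^2},\qquad p_e=p\,s(M_e).$$

Then $\mathbb Es(M_e)=\theta$ and $\mathbb E|\Omega|=N$. Where $p_e>0$, draw $(t_e,P_e)$ independently from the law of $(Z,P)$ given $Z'=M_e$. Set

$$c=\frac{\theta^2}{32K^2},\qquad \lambda=\frac1{(q-1)\sqrt\theta}.$$

For $N\le cnr^2$ and large $r_0$,

$$p\le\tfrac12,\qquad \lambda\le1,\qquad 4np\lambda^2\le\tfrac12 . \tag{9}$$

By (8), this is an $\eta$-instance with $p_e\le N/(cn^2)$.

We generate its data in two stages. First let $O_e=B_e$ with probability $s(M_e)$, and $O_e=*$ otherwise. Then draw independent Bernoulli$(p)$ variables $\omega_e$. The datum at $e$ is $O_e$ if $\omega_e=1$, and $*$ otherwise. Given the types, the $O_e$ are independent.

The next lemma is the source of the scale $r^2$. Constant conditional mean makes the dependence between a row and a column of order $1/r$ instead of $1/\sqrt r$.

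**Lemma 3.** *Let $Q$ be the law of $O_e$. Given the types $(u,v)$ of its row and column, $O_e$ has a $Q$-density $1+H_o(u,v)$. For $Q$-almost every $o$:*

1. *$|H_o|\le1/\theta$, and with either type fixed, $H_o$ has mean zero and second moment at most $1/\theta$;*
2. *the operator with kernel $H_o$, between the $L^2$ spaces of the two types, has norm at most $\lambda$.*

**Proof.** By Bayes' rule, the density is $\mathbb P(M_e=z\mid O_e=o)/\beta(z)$, evaluated at $z=K^{-1}\sum_lz_l$. It lies in $[0,1/\theta]$ and has $\beta$-mean one. This proves the first assertion.

Given $O_e\ne*$, the pair $(M_e,O_e)$ has the law of $(Z',Y)$. So $\mathbb E[M_e\mid O_e]=x$ on that event. Since $\mathbb EM_e=x$, the same holds on $\{O_e=*\}$.

With $\chi_l=(z_l-x)/\sqrt{1-x^2}$, expand

$$H_o=\sum_{\emptyset\ne T\subseteq[K]}c_T\prod_{l\in T}\chi_l,\qquad \sum_Tc_T^2\le1/\theta .$$

The coefficients with $|T|=1$ are equal by symmetry. Their sum is a multiple of $\mathbb E[M_e-x\mid O_e=o]=0$, so they vanish.

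Because each $u^l$ has average exactly $x$,

$$\mathbb E_u\,\chi_l(u,v)\chi_l(u,\tilde v)=\frac{q\mathbf 1\{v^l=\tilde v^l\}-1}{q-1}.$$

Independence over $l$ now gives $H_o^*H_o=\sum_{|T|\ge2}c_T^2(q-1)^{-|T|}\Pi_T$, where $\Pi_T$ has kernel $\prod_{l\in T}(q\mathbf 1\{v^l=\tilde v^l\}-1)$. The $\Pi_T$ are mutually orthogonal projections. Hence $\|H_o\|^2\le\theta^{-1}(q-1)^{-2}$. □

Fix a target position $e_0$, and call its row and column the *roots*. Let $\tilde{\mathbb E}$ denote expectation after reweighting by $s(M_{e_0})/\theta$. This changes only the joint law of the two root types. Under the new law $M_{e_0}$ is distributed as $Z'$, so $\xi=M_{e_0}-x$ has mean zero and $|\xi|\le2$.

For a set $E$ of positions, define

$$\mu_E=\tilde{\mathbb E}[\xi\mid(O_e)_{e\in E}],\qquad \Delta_E=\sum_{F\subseteq E}(-1)^{|E\setminus F|}\mu_F .$$

**Lemma 4.** *Every function $f$ of the data of degree at most $D$ satisfies*

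$$\tilde{\mathbb E}(f-\xi)^2\ge\tilde{\mathbb E}\xi^2-\sum_{1\le|E|\le D}\Big(\frac p{1-p}\Big)^{|E|}\tilde{\mathbb E}\Delta_E^2 . \tag{10}$$

**Proof.** Expanding in the $\omega_e$ writes $f$ as a sum of terms $\omega_F\,g(O_F)$, where $|F|\le D$, $\omega_F=\prod_{e\in F}\omega_e$ and $O_F=(O_e)_{e\in F}$. Define

$$W=\sum_{|E|\le D}\Delta_E\prod_{e\in E}\frac{\omega_e-p}{1-p}.$$

The $\omega_e$ are independent of $(\xi,O)$. The product of $\omega_F$ and $\prod_{e\in E}\frac{\omega_e-p}{1-p}$ has mean $p^{|F|}$ if $E\subseteq F$, and mean zero otherwise. Since $\sum_{E\subseteq F}\Delta_E=\mu_F$,

$$\tilde{\mathbb E}[\omega_Fg(O_F)W]=p^{|F|}\,\tilde{\mathbb E}[g(O_F)\mu_F]=\tilde{\mathbb E}[\omega_Fg(O_F)\xi].$$

Thus $\tilde{\mathbb E}f\xi=\tilde{\mathbb E}fW$, and

$$\tilde{\mathbb E}(f-\xi)^2=\tilde{\mathbb E}\xi^2-\tilde{\mathbb E}W^2+\tilde{\mathbb E}(f-W)^2 .$$

The terms of $W$ are orthogonal and $\Delta_\emptyset=0$, so $\tilde{\mathbb E}W^2$ is the sum in (10). □

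View $E$ as a bipartite graph on rows and columns. Call a nonempty $E$ *essential* if each of its components contains a root and each of its non-root vertices has degree at least two. Its *excess* $h$ is its number of edges minus its number of non-root vertices. The *junctions* are the roots and the vertices of degree at least three.

Suppose that $E$ is essential, with $\ell$ edges and $b$ non-root junctions. Summing degrees gives $2\ell\ge1+2(\ell-h)+b$. Cutting at the junctions splits $E$ into $J$ paths, possibly closed, which together have $\ell-J=\ell-h-b$ interior vertices. Therefore

$$h\ge1,\qquad b\le2h-1,\qquad J=h+b\le3h. \tag{11}$$

**Lemma 5.** *Almost surely, $\Delta_E=0$ unless $E$ is essential. If $E$ is essential, with $\ell\le D$ edges and excess $h$, then $|\Delta_E|\le4(16Dr^2)^{3h}\lambda^\ell$.*

**Proof.** Hold the observations fixed and write $H_e=H_{O_e}$. Let $\langle\cdot\rangle$ denote the average over types under the reweighted prior. Then

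$$\mu_F=\frac{\langle\xi\prod_{e\in F}(1+H_e)\rangle}{\langle\prod_{e\in F}(1+H_e)\rangle},$$

and the denominator is almost surely positive.

An edge ending in a non-root leaf integrates to one, by Lemma 3. A component without a root contributes the same factor to the numerator and the denominator. So if $E$ is nonempty and not essential, it has an edge whose presence never affects $\mu_F$ for $F\subseteq E$. Hence $\Delta_E=0$.

Now let $E$ be essential, with paths of lengths $\ell_1,\dots,\ell_J$. Expand the product along path $j$ and integrate out its interior vertices. Every nonempty proper subset of its edges contributes zero. The result is a nonnegative factor $1+W_j$, where $W_j$ is the kernel of the product of the operators along the path. By Lemma 3,

$$|W_j|\le a_j:=\theta^{-1}\lambda^{\ell_j-2}.$$

For $\ell_j\ge2$, this uses the second moment bound on the two end edges and the operator bound on the others. For $\ell_j=1$, it uses $|H_e|\le1/\theta$ and $\lambda\le1$.

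An incomplete path in $F$ can be removed leaf by leaf without changing $\mu_F$. Consequently,

$$\Delta_E=\sum_{\zeta\in\{0,1\}^J}(-1)^{J-|\zeta|}\,\Gamma(\zeta),\qquad \Gamma(\zeta)=\frac{\langle\xi\prod_j(1+\zeta_jW_j)\rangle}{\langle\prod_j(1+\zeta_jW_j)\rangle}.$$

Call path $j$ *weak* if $a_j\le1/(8J)$. Fix $\zeta_j\in\{0,1\}$ for the other paths, and absorb their nonnegative factors into the averaging measure.

Let the weak coordinates range over the complex discs $|\zeta_j|\le R_j:=1/(4Ja_j)$, noting that $R_j\ge2$. The product of the weak factors is within $e^{1/4}-1<0.3$ of one. So $\Gamma$ is analytic on this polydisc and $|\Gamma|\le2(1.3)/0.7<4$.

The alternating sum over the weak coordinates is the sum of the Taylor coefficients of $\Gamma$ in which every weak variable appears. By Cauchy's estimates, its modulus is at most

$$4\prod_{j\text{ weak}}\frac1{R_j-1}\le4\prod_{j\text{ weak}}8Ja_j .$$

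Summing over each remaining coordinate costs a factor $2<16Ja_j$. Therefore

$$|\Delta_E|\le4\prod_{j=1}^J16Ja_j=4\big(16J(q-1)^2\big)^J\lambda^\ell .$$

The claim follows from $J\le D$, $J\le3h$ and $q\le r$. □

**Proof of Theorem 1(2).** Let $D=\lfloor n^{1/30}\rfloor$. We count the essential graphs with $\ell\le D$ edges and excess $h$, using (11):

- There are at most $2h\le2^h$ choices of $b$.
- Each of at most $3h$ paths has two endpoints among at most $3D$ junctions and a length at most $D$. This gives at most $(9D^3)^{3h}$ choices.
- The non-root vertices can be labelled in at most $(2n)^{\ell-h}$ ways.

By Lemma 5 and (9), the sum in (10) is at most

$$16\sum_{h\ge1}\Big(\frac{9^3\,16^6\,D^{15}r^{12}}n\Big)^h\ \sum_{\ell\ge1}(4np\lambda^2)^\ell=O(n^{-1/10}).$$

Since $n\ge r_0^{30}$, this is at most $\varepsilon/2$ for large $r_0$. Apply Lemma 4 to $f=\hat X_{e_0}-x$ and use (8):

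$$\mathbb E\,p_{e_0}(\hat X_{e_0}-M_{e_0})^2=\frac N{n^2}\,\tilde{\mathbb E}(f-\xi)^2\ge\frac N{n^2}(V-\varepsilon).$$

Summing over $e_0$ proves the theorem. □

## 5. Examples

### 5.1. A Majority of Outliers

For $0<\alpha<1$ and $L>0$, let $\mathcal N_{\alpha,L}$ consist of all pairs

$$\big(t,\ \alpha\delta_t+(1-\alpha)G\big),\qquad t\in[-1,1],$$

where $\delta_t$ is the point mass at $t$ and $G$ is a probability measure whose restriction to $\mathbb R$ has density at most $L$. The outliers may be one-sided, and their law may depend on the position and on the whole matrix. Put

$$w=\frac{\alpha}{(1-\alpha)L}.$$

**Corollary 1.** *For $\mathcal N_{\alpha,L}$ we have $U=0$. If $\alpha>1/2$ or $w\ge1$, then $V=0$. Otherwise*

$$V=\frac{w(2-w)}{2\log\frac1{1-w}}\qquad\text{and}\qquad V_2\le1-w<V .$$

**Proof.** Take an admissible pair, and let $\nu$ be the law of $Z$. Let $g$ be a bounded Borel function on $[-1,1]$ with $\mathbb E[g(Z)\mid Y]=0$ and $\kappa:=\nu g_+=\nu g_->0$. For Borel $S\subseteq\{g>0\}$, writing $|S|$ for Lebesgue measure,

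$$0=\mathbb E\,g(Z)\mathbf 1_{Y\in S}\ \ge\ \alpha\int_Sg\,d\nu-(1-\alpha)\kappa\min(1,L|S|).$$

Hence $\alpha\le1/2$, and

$$g_+\nu/\kappa\ \text{ is a probability measure with density at most }1/w,\quad\text{so }|\{g>0\}|\ge w. \tag{12}$$

*The value of $U$.* Suppose that $Z$ is nonconstant and independent of $Y$. Choose an interval $S$ with $|S|<w$ and $0<\nu(S)<1$. Then $g=\mathbf 1_S-\nu(S)$ contradicts (12). So $U=0$.

*The upper bound on $V$.* Suppose that $\mathbb E[Z\mid Y]=x$ and $\operatorname{Var}Z>0$. Apply (12) to $g=\pm(z-x)$. We obtain $\alpha\le1/2$ and probability measures $\nu_\pm=(z-x)_\pm\nu/\kappa$ on the two sides of $x$, with densities at most $1/w$. In particular $w\le1-|x|$.

The two integrals below are extremal when $\nu_\pm$ are uniform on the end intervals of length $w$. Thus

$$\operatorname{Var}Z=\kappa\int|z-x|\,d(\nu_++\nu_-)\le\kappa(2-w),$$

$$1\ge\kappa\int\frac{d(\nu_++\nu_-)}{|z-x|}\ge\frac\kappa w\log\frac{1-x^2}{(1-w)^2-x^2}\ge\frac{2\kappa}w\log\frac1{1-w}.$$

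This forces $w<1$ and gives the upper bound.

*Attainment.* Let $\alpha\le1/2$ and $w<1$. Give $Z$ the density $\kappa/(w|z|)$ on $1-w\le|z|\le1$, where $\kappa=w/(2\log\frac1{1-w})$. Given $Z$, let $Y$ be

- equal to $Z$, with probability $\alpha$;
- uniform on the opposite end interval, with probability $\alpha$;
- uniform on $[2,2+1/L]$, with probability $1-2\alpha$.

This pair is admissible because $\alpha/w=(1-\alpha)L$. On each end interval, the signed measure $\mathbb E[Z;Y\in dy]$ has density $\pm(\alpha\kappa/w-\alpha\kappa/w)=0$. It vanishes on the third interval by symmetry. So $\mathbb E[Z\mid Y]=0$ and $\operatorname{Var}Z=\kappa(2-w)$.

*The bound on $V_2$.* Take a pair feasible for $V_2$, with mean $x$ and variance $\tau>0$. Put $a=x+\tau/(1+x)$ and $b=x-\tau/(1-x)$. The quadratics $(1+z)(z-a)$ and $(1-z)(b-z)$ have $\nu$-mean zero, and hence conditional mean zero given $Y$. Neither vanishes $\nu$-almost surely, since $\nu_+$ has a density.

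By (12), $1-a\ge w$ and $1+b\ge w$. Thus $2\tau\le a-b\le2-2w$. Finally, with $y=\log\frac1{1-w}$, we have $V/(1-w)=\sinh(y)/y>1$. □

The critical outlier fraction at $O(nr)$ entries is therefore

$$\max\Big\{\frac12,\ \frac1{1+L}\Big\},$$

although every fraction below one is statistically tolerable. The inequality $V_2<V$, together with Theorem 2(1), also shows that a polynomial-time method does improve on $V$ at order $nr^2$.

The synthetic outliers in [1] are ten times a $\chi^2_4$ variable, so their density is at most $1/(20e)$. If the entries are bounded by $5$, rescaling gives $L=1/(4e)$, and a suitable bounded loss tolerates $91\%$ outliers.

By contrast, let $\alpha<1/2$ and place the outliers far to the right. The expected value of any nonconstant even convex loss of the residual is then minimized over $[-1,1]$ at $1$, whatever the true entry.

### 5.2. Correntropy and Unimodal Noise

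Fix $0<a_0\le a_1$. Consider the pairs $(t,P)$ for which $P$ has on $(-2,2)$ an absolutely continuous density $f$ with

$$f'(y)=a(y)(t-y),\qquad a_0\le a(y)\le a_1 .$$

Outside this interval $P$ is arbitrary. The noise may be skewed, and most of its mass may lie far to one side.

**Corollary 2.** *The closure of this family, when nonempty, has $V=0$. On every $0$-instance with laws in the family and $N\ge nr$, Algorithm 1 with a multiple of the correntropy loss, $\sigma=(nr/N)^{1/7}$ and $\gamma=\sigma^5$ has risk at most $C(nr/N)^{2/7}$. Here $C$ depends only on $a_0$ and $a_1$.*

**Proof.** Let $0<\sigma\le1$ and $\phi(y)=e^{-y^2/\sigma^2}/(\sigma\sqrt\pi)$. The score $\psi(x,y)=(2/a_0)\phi'(x-y)$ is a positive multiple of $-\rho_\sigma'(x-y)$.

The density $f$ is bounded in terms of $a_1$. Outside $(-1,1)$, the functions $\phi$ and $\phi'$ and the mass of $\phi$ are all $O(\sigma^2)$. Integration by parts therefore gives, for $|x|\le1$,

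$$P\psi(x,\cdot)=\frac2{a_0}\int_{-2}^2\phi(x-y)f'(y)\,dy+O(\sigma^2).$$

Since $2(t-x)(t-y)\ge(t-x)^2-(x-y)^2$,

$$2(t-x)f'(y)\ge a_0(t-x)^2-a_1(x-y)^2 .$$

Hence $\psi$ has defect $O(\sigma^2)$. As $\psi$ is continuous on $[-1,1]\times\mathcal Y$, the same holds on the closure of the family. Letting $\sigma\to0$ gives $V=0$.

Also $P\psi(x,\cdot)^2=O(\sigma^{-3})$. By (7), the risk is $O\big(\sigma^2+\gamma\sigma^{-3}+nr/(\gamma N)\big)$, and the stated choices make each term $\sigma^2$. □

## 6. Concluding Remarks

Between $nr$ and $nr^2$ entries, the error attainable under a noise model is governed by the single number $V$. A gradient method on a bounded loss attains it, and low-degree estimators cannot improve on it. In this sense the strategy of [1], changing the loss while keeping a gradient method, is optimal for every noise model once the loss is chosen by Lemma 1.

The result has three limitations. First, the lower bound concerns low-degree estimators. It is evidence about general polynomial-time algorithms rather than a proof about them, and we have not shown that Algorithm 1 itself has low degree. Second, the hard instance uses a positive tolerance $\eta$ and sampling probabilities that depend on the entries. Under exactly uniform sampling the upper bounds remain valid, but the optimal error may be smaller. Third, the constants depend on $\mathcal N$ and $\varepsilon$, and we do not claim optimal rates of convergence to $V$.

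It remains open whether $V_k$ is optimal between $nr^k$ and $nr^{k+1}$ entries for $k\ge2$.

## Appendix A. Two Regret Bounds

**Proposition A1.** *Let $M\in[-1,1]^{n\times n}$ have rank at most $r^k$. Start from $G=0$. At step $s$, let $X^{(s)}=\mathcal T(G)$, and then add an arbitrary real number $g_s$ to entry $e_s$ of $G$. Then*

$$\sum_sg_s\big(M_{e_s}-X^{(s)}_{e_s}\big)\le\frac{2nr^k}\gamma+4\gamma\sum_sg_s^2 .$$

**Proof.** A matrix of rank at most $R$ with entries in $[-1,1]$ can be written as $(\langle a_i,b_j\rangle)$ with $\|a_i\|,\|b_j\|\le R^{1/4}$. This is the bound $\gamma_2(M)\le\sqrt{\operatorname{rank}M}\,\max_e|M_e|$ of [21]. Taking the scaled Gram matrix of these vectors shows that $M=X(S)$ for some $S\in\mathcal C$.

On $\mathcal C$ we have $0\le\log\det(I+S)\le\operatorname{tr}S\le2n$. At step $s$, the optimal value in (5) increases by at most $\gamma g_sX^{(s+1)}_{e_s}$. Its initial value is at most $2nr^k$, and its final value is at least $\gamma\sum_sg_sM_{e_s}$. Hence

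$$\sum_sg_s\big(M_{e_s}-X^{(s+1)}_{e_s}\big)\le2nr^k/\gamma. \tag{A1}$$

Put $\Sigma=I+S$. The negative second derivative of $\log\det(I+S)$ in a symmetric direction $H$ is

$$\|\Sigma^{-1/2}H\Sigma^{-1/2}\|_F^2\ge\frac{H_{ab}^2}{\Sigma_{aa}\Sigma_{bb}}\ge\frac{H_{ab}^2}4\qquad\text{for all }a,b.$$

So the objective in (5) has second derivative at most $-X(H)_e^2/4$, for every $e$.

Let $d_s=X^{(s+1)}_{e_s}-X^{(s)}_{e_s}$. Each of two successive objectives is larger at its own maximizer than at the other's by at least $d_s^2/8$. Adding these two inequalities gives $d_s^2/4\le\gamma g_sd_s$, so $g_sd_s\le4\gamma g_s^2$. Combine this with (A1). □

**Proposition A2.** *Let $0<\delta<1$ and $\gamma>0$. There is a rule choosing $m_e\in[-1,1]^k$ from the vectors $g_{e'}$ at earlier observed positions with the following property. Whenever $\|g_e\|\le A$ for all $e\in\Omega$ and $M\in[-1,1]^{n\times n}$ has rank at most $r$,*

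$$\sum_{e\in\Omega}\langle g_e,\Phi(M_e)-m_e\rangle\le\frac{2nr\log(6r/\delta)}\gamma+\Big(\frac{\gamma kA^2}2+k^{3/2}A\delta\Big)|\Omega|.$$

**Proof.** Choose a basis of maximal volume among the rows of $M$. By Cramer's rule, $M$ is the product of an $n\times r$ matrix and an $r\times n$ matrix, both with entries in $[-1,1]$. Round both factors to a grid of mesh at most $\delta/(2r)$, and clip their product to $[-1,1]$. This yields a fixed set $\mathcal X$ of at most $(6r/\delta)^{2nr}$ matrices, one of which is entrywise within $\delta$ of $M$.

At position $e$, give $X\in\mathcal X$ a weight proportional to $\exp\big(\gamma\sum_{e'}\langle g_{e'},\Phi(X_{e'})\rangle\big)$, where $e'$ runs over earlier observed positions. Let $m_e$ be the weighted mean of $\Phi(X_e)$.

Each gain has modulus at most $\sqrt kA$. The exponential weights inequality [22, Theorem 2.2] therefore gives, for every $X\in\mathcal X$,

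$$\sum_{e\in\Omega}\langle g_e,\Phi(X_e)-m_e\rangle\le\frac{\log|\mathcal X|}\gamma+\frac{\gamma kA^2}2|\Omega|.$$

Take $X$ within $\delta$ of $M$ and use $\|\Phi(X_e)-\Phi(M_e)\|\le k^{3/2}\delta$. □

## References

1. Yang, Y.; Feng, Y.; Suykens, J.A.K. Correntropy based matrix completion. *Entropy* **2018**, *20*, 171.
2. Candès, E.J.; Li, X.; Ma, Y.; Wright, J. Robust principal component analysis? *J. ACM* **2011**, *58*, 11.
3. Ganesh, A.; Wright, J.; Li, X.; Candès, E.J.; Ma, Y. Dense error correction for low-rank matrices via principal component pursuit. In Proceedings of ISIT, 2010.
4. Chen, Y.; Jalali, A.; Sanghavi, S.; Caramanis, C. Low-rank matrix recovery from errors and erasures. arXiv:1104.0354.
5. Elsener, A.; van de Geer, S. Robust low-rank matrix estimation. arXiv:1603.09071.
6. d'Orsi, T.; Liu, C.-H.; Nasser, R.; Novikov, G.; Steurer, D.; Tiegel, S. Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.
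7. Wang, B.; Fan, J. Robust matrix completion with heavy-tailed noise. arXiv:2206.04276.
8. Feng, Y.; Fan, J.; Suykens, J.A.K. A statistical learning approach to modal regression. arXiv:1702.05960.
9. Huber, P.J. Robust estimation of a location parameter. *Ann. Math. Stat.* **1964**, *35*, 73–101.
10. Damian, A.; Pillaud-Vivien, L.; Lee, J.D.; Bruna, J. Computational-statistical gaps in Gaussian single-index models. In Proceedings of COLT, 2024.
11. Hazan, E.; Kale, S.; Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. In Proceedings of COLT, 2012.
12. Christiano, P. Online local learning via semidefinite programming. arXiv:1403.5287.
13. Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pac. J. Math.* **1956**, *6*, 1–8.
14. Chen, S.; Koehler, F.; Moitra, A.; Yau, M. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. In Proceedings of NeurIPS, 2020.
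15. Schramm, T.; Wein, A.S. Computational barriers to estimation from low-degree polynomials. *Ann. Stat.* **2022**, *50*, 1833–1858.
16. Kunisky, D. Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models. arXiv:2412.21155.
17. Feldman, V.; Perkins, W.; Vempala, S. On the complexity of random satisfiability problems with planted solutions. In Proceedings of STOC, 2015.
18. Sohn, Y.; Wein, A.S. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
19. Chin, B.; Mossel, E.; Sohn, Y.; Wein, A.S. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.
20. Sion, M. On general minimax theorems. *Pac. J. Math.* **1958**, *8*, 171–176.
21. Linial, N.; Mendelson, S.; Schechtman, G.; Shraibman, A. Complexity measures of sign matrices. *Combinatorica* **2007**, *27*, 439–463.
22. Cesa-Bianchi, N.; Lugosi, G. *Prediction, Learning, and Games*; Cambridge University Press: Cambridge, UK, 2006.
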